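# Nonparametric Regression When Only the Sources Are Independent

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fixed number of independent sources measure one regression curve, and the errors within each source may be dependent in an unknown way. We construct an estimator that selects the weights and the amount of smoothing from the data. Under finite second moments it satisfies an oracle inequality for integrated squared error with leading constant one. For two Gaussian sources on a common design, with covariance matrices bounded by $\sigma^2I$ and $\sigma^2I/k$ in unknown order, we find the exact asymptotic minimax risk over Sobolev ellipsoids of smoothness $\beta\ge1/2$, uniformly in $k$. The efficiency of inverse-variance weighting is attainable precisely up to an explicit threshold on $k$, of order $n^{1/24}$ when $\beta=2$. Beyond it the rate stays at $n^{-(2\beta+1)/(2\beta+2)}$, even if one source has no error. A third source with covariance bounded by $\sigma^2I$ lowers this floor to $1/n$.

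**Key Words:** correlated errors, minimax risk, oracle inequality, Pinsker's constant

## 1. Introduction

Let $J\ge2$ laboratories measure the same smooth curve,

$$y_{ij}=m(x_j)+\varepsilon_{ij},\qquad i=1,\ldots,J,\quad j=1,\ldots,n.$$

The laboratories work independently, and one may be far more precise than another. We would like to estimate $m$ as well as we could if their quality were known.

Gerard and Schucany (TR-275) treat two sources, each with independent, identically distributed errors. They recommend a common bandwidth and inverse-variance weights, and their efficiency comparisons depend on the precision ratio $k$. Their procedure needs $\sqrt n$-consistent variance estimates, such as those formed from neighboring observations. A slowly drifting instrument defeats such estimates, because its neighboring readings agree while its smoothed curve is poor. They also remark that the method of Hart and Wehrly (1986), which permits dependence within a group, fails to exploit independence fully when it holds. We ask how much of the gain from optimal weighting survives when only the sources are assumed independent.

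Methods for a single series with correlated errors need knowledge of the covariance or restrictions on its form (Opsomer, Wang, and Yang, 2001; Caron, Dedecker, and Michel, 2021; Krivobokova *et al.*, 2022). Replication can replace such restrictions, as in the leave-one-curve-out method of Rice and Silverman (1991). The consistency results of Hart and Wehrly (1993) and Harrach, Jahn, and Potthast (2020) use a growing number of identically distributed replicates. Sources of unequal and unknown quality are treated by Chierichetti *et al.* (2014) and Compton and Valiant (2024) for a mean, and by Xu *et al.* (2026) for regression. In those papers the noise level of a source is a single number. Here there may be only two sources, each with its own unknown covariance matrix.

Our first result concerns an estimator that uses no model for the errors. Under finite second moments, its risk is at most that of the best blockwise weights and shrinkage, chosen with hindsight, plus an explicit remainder. For Gaussian errors of effective rank at least three in each block, we obtain a remainder that depends only on the three best sources, and we show that its order cannot be improved.

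The second and main result is the exact asymptotic minimax risk for two Gaussian sources over a Sobolev ellipsoid with $\beta\ge1/2$. The analyst has upper bounds for the two covariance matrices, but does not know which bound belongs to which source. This ignorance costs nothing up to a sharp threshold on $k$. Past the threshold, the rate is the one the *worse* source would give for a curve with half a derivative more. We know of no earlier appearance of this rate or its constant in the combination of estimators.

The estimator is defined in Section 2 and analyzed in Section 3. Section 4 contains the minimax results, the effect of a third source, and the price of exploiting independence when it is present.

## 2. Methodology

### 2.1 Background

Curves are identified with vectors in $\mathbb R^n$, with inner product $\langle f,g\rangle=n^{-1}\sum_jf(x_j)g(x_j)$. The loss is $\|\hat m-m\|^2$. Source $i$ supplies a vector $Y_i$, and $Y_1,\ldots,Y_J$ are independent throughout. On a common design, $Y_i=(y_{i1},\ldots,y_{in})$. If the designs differ, $Y_i$ may be an interpolant evaluated on a common grid. Theorem 1 allows bias and so covers that case. The other results assume $EY_i=m$.

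Split $\mathbb R^n$ into orthogonal subspaces $H_\ell$ of dimension $d_\ell$, called blocks. A subscript $\ell$ denotes projection on $H_\ell$. Put $Y_0=0$ and consider

$$\hat m_c=\sum_\ell\sum_{i=0}^Jc_{i\ell}Y_{i\ell},\qquad c_{i\ell}\ge0,\quad\sum_{i=0}^Jc_{i\ell}=1.\tag{2.1}$$

The weight on $Y_0$ produces shrinkage and plays the part of a bandwidth. Blocks of Fourier coefficients allow a separate amount of smoothing for each source, and blocks of neighboring wavelet coefficients allow local choices. Our benchmark is

$$R^*=E\min_c\|\hat m_c-m\|^2.$$

Define

$$v_{i\ell}=E\|Y_{i\ell}-m_\ell\|^2,\qquad\lambda_{i\ell}=\sup_{f\in H_\ell,\ \|f\|=1}E\langle Y_i-m,f\rangle^2,\qquad\lambda_\ell=\max_{1\le i\le J}\lambda_{i\ell}.$$

Thus $v_{0\ell}=\|m_\ell\|^2$. Let $v_{(1)\ell}\le v_{(2)\ell}\le\cdots$ be the ordered values of $v_{0\ell},\ldots,v_{J\ell}$. If source $i$ is unbiased and its covariance matrix is at most $\sigma_i^2I$, then $\lambda_{i\ell}\le\sigma_i^2/n$. A bound of this kind holds for every stationary error process with bounded spectral density.

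To describe smoothness, fix an orthonormal basis, such as the discrete trigonometric basis ordered by frequency. Let $\theta_\nu$ be the coefficients of $m$, and let

$$\Theta(Q)=\Big\{m:\sum_\nu\nu^{2\beta}\theta_\nu^2\le Q\Big\}.$$

We use the following theorem of Pinsker (1980). If every $\theta_\nu$, $\nu\ge1$, is observed with an independent $N(0,s)$ error, then the minimax risk over this ellipsoid is asymptotic, as $s\to0$, to

$$P(Q,s)=\{(2\beta+1)Q\}^{1/(2\beta+1)}\left(\frac{\beta s}{\beta+1}\right)^{2\beta/(2\beta+1)}.\tag{2.2}$$

### 2.2 An Estimator that Lets the Sources Judge One Another

The following steps are carried out in each block. The subscript $\ell$ is dropped, and ties are broken by a fixed rule.

1. Find the closest pair $Y_a,Y_b$ among $Y_0,\ldots,Y_J$, and put $\Delta=\|Y_a-Y_b\|$.
2. Among the remaining points, let $Y_z$ be the nearest to $Y_a$. Call it the referee.
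3. Let $\hat v_a$ be $\langle Y_a-Y_b,Y_a-Y_z\rangle$ truncated to $[0,\Delta^2]$, and put $\hat v_b=\Delta^2-\hat v_a$.
4. With $Y(c)=\sum_ic_iY_i$, choose $\hat c$ in the simplex to minimize

$$\hat R(c)=\langle Y(c)-Y_a,\,Y(c)-Y_b\rangle+c_a\hat v_a+c_b\hat v_b.\tag{2.3}$$

The resulting estimator (2.1) is denoted by $\hat m$. When $J\ge3$, requiring $z\ne0$ in step 2 gives a variant $\tilde m$. Step 4 is a convex quadratic program in $J+1$ variables. If the errors $Y_i-m$ were exactly orthogonal, (2.3) would equal the loss.

Step 3 uses the estimator of instrument precision due to Grubbs (1948). Closest pairs are used for heteroskedastic means by Compton and Valiant (2024). Blockwise shrinkage follows Efromovich and Pinsker (1984) and Cavalier and Tsybakov (2001).

## 3. Selection of Weights and Smoothing

### 3.1 Arbitrary Errors

The first theorem places no restriction on dependence within a source. All proofs appear in the Appendix.

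**Theorem 1**

Assume that $Y_1,\ldots,Y_J$ have finite second moments. There is a constant $C$, depending only on $J$, such that

$$i)\qquad E\|\hat m-m\|^2\le R^*+C\sum_\ell\Big[\lambda_\ell+\min\big\{v_{(2)\ell},\,(\lambda_\ell v_{0\ell})^{1/2}\big\}\Big],$$

and, if $J\ge3$,

$$ii)\qquad E\|\tilde m-m\|^2\le R^*+C\sum_\ell\lambda_\ell.$$

The term $\lambda_\ell$ is the cost of estimating one coefficient from the worst source. The additional term in i) arises when the zero curve serves as referee between two sources.

### 3.2 Sources of Very Different Quality

For Gaussian errors that are spread over at least a few directions, very poor sources drop out of the bound.

**Theorem 2**

i) Assume that the errors are centered Gaussian and that $\lambda_{i\ell}\le v_{i\ell}/r_\ell$ for $1\le i\le J$, where $r_\ell\ge3$. Then, with $C$ depending only on $J$,

$$E\|\hat m-m\|^2\le R^*+C\sum_\ell\min\{v_{(2)\ell},\,v_{(3)\ell}/r_\ell\}.$$

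ii) Let $0<t_\ell\le t'_\ell$. Consider the curves and centered Gaussian errors for which, on each block, every covariance is a multiple of the identity, $v_{(1)\ell}=0$, $v_{(2)\ell}\le t_\ell$, and all $v_{i\ell}\le t'_\ell$. Then $R^*=0$, but every estimator has maximum risk at least

$$\frac1{120J}\sum_\ell\min\{t_\ell,\,t'_\ell/d_\ell\}.$$

The errors in ii) allow $r_\ell=d_\ell$, so the two bounds agree in order whenever all $d_\ell\ge3$. More generally, one can take $r_\ell$ proportional to $d_\ell$ when each error spectrum varies by a bounded factor within a block. Spectra of different sources may cross any number of times. Effective rank also governs the convex combinations of Blanchard, Fermanian, and Marienwald (2024), who have a sample of independent vectors from each source.

### 3.3 Unknown Smoothness

Fix $0<\eta\le1$. Let block $\ell$ consist of the coefficients $\nu\le n$ with $\nu_\ell\le\nu<\nu_{\ell+1}$, where

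$$\nu_1=1,\qquad\nu_{\ell+1}=\lfloor(1+\eta)\nu_\ell\rfloor+1.\tag{3.1}$$

**Corollary 1**

Assume that the errors have mean zero and that, on each block, $\lambda_{1\ell},\ldots,\lambda_{J\ell}$ are bounded by $\sigma_1^2/n,\ldots,\sigma_J^2/n$ in some order. The order may vary with the block. Put $s=\max_i\sigma_i^2/n$ and $\bar s=(\sum_in/\sigma_i^2)^{-1}$. For $\beta,Q>0$, $n\ge2$, and $m\in\Theta(Q)$,

$$E\|\hat m-m\|^2\le(1+\eta)P(Q,\bar s)+C\Big\{Q^{1/(2\beta+2)}s^{(2\beta+1)/(2\beta+2)}+s\log n\Big\},$$

where $C$ depends only on $J,\beta,\eta$. For $J\ge3$, the estimator $\tilde m$ satisfies the same bound without the first term in braces.

The leading term is Pinsker's bound under inverse-variance weighting, up to the factor $1+\eta$. Neither estimator uses $\beta$, $Q$, or the $\sigma_i$.

## 4. Efficiency Results

### 4.1 Exact Risk for Two Sources

In this section $\beta\ge1/2$, $Q>0$, and $\sigma>0$ are fixed, $s=\sigma^2/n$, and $1\le k\le\infty$. Take two sources with centered Gaussian errors. One covariance matrix is at most $\sigma^2I/k$ and the other is at most $\sigma^2I$. They are otherwise arbitrary and may be singular.

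Let $R_n(k)$ be the minimax risk over $m\in\Theta(Q)$ and all such pairs, in either order. Let $R_n^0(k)$ be the minimax risk when the order is disclosed.

For $\xi$ standard normal, put

$$\psi(x)=E\{1-\tanh(x^2+x\xi)\}^2.$$

This is the least mean squared error for estimating a fair random sign $S$ from $xS+\xi$. Comparison with the best linear estimate gives $\psi(x)\le1/(1+x^2)$. Define

$$W(q,s)=\frac14\,q^{1/(2\beta+2)}s^{(2\beta+1)/(2\beta+2)}\sup_{x>0}\Big[\{2(\beta+1)x\}^{1/(\beta+1)}\psi(x)\Big].\tag{4.1}$$

Finally, define $k_n^*$ by

$$P(Q,s/k_n^*)=\chi W(Q,s),\qquad\chi=\max_{0\le y\le1}\frac{y^{1/(2\beta+2)}}{1-2^{-2\beta/(2\beta+1)}(1-y)^{1/(2\beta+1)}}.\tag{4.2}$$

Thus $k_n^*$ equals $(nQ/\sigma^2)^{1/\{4\beta(\beta+1)\}}$ times a constant depending only on $\beta$.

**Theorem 3**

i) As $n\to\infty$, uniformly in $1\le k\le\infty$,

$$R_n(k)\sim\max\left\{P\Big(Q,\frac s{k+1}\Big),\ \max_{0\le q\le Q}\Big[P\Big(Q-q,\frac s{2k}\Big)+W(q,s)\Big]\right\}.\tag{4.3}$$

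ii) For finite $k_n$, $R_n(k_n)/R_n^0(k_n)\to1$ if and only if $\limsup k_n/k_n^*\le1$.

In particular, $R_n(\infty)\sim W(Q,s)$. For $\beta=2$, the worse source alone gives the rate $n^{-4/5}$, and adding an unidentified perfect source improves it only to $n^{-5/6}$. By Corollary 1, $\hat m$ attains the order of (4.3) for every $k$, without normality or knowledge of $\beta,Q,\sigma,k$.

The estimator that attains the constant uses those parameters. Its main ingredient acts on the low frequencies. There, let $Z=(Y_1+Y_2)/2$, $D=(Y_1-Y_2)/2$, and $A=\operatorname{diag}(\nu^\beta)$. The estimate is $Z-\hat SD$, with

$$\hat S=\tanh\left\{\frac{4\langle AD,D\rangle\langle AZ,D\rangle}{s(\|AZ\|^2+\eta)}\right\}.\tag{4.4}$$

Since $4\langle AZ,D\rangle=\langle AY_1,Y_1\rangle-\langle AY_2,Y_2\rangle$, this rule favors the source with the smaller Sobolev norm of order $\beta/2$. The statistic is a weighted form of the sum-and-difference statistic of Pitman (1939) and Morgan (1939).

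### 4.2 Three or More Sources

Two instruments are hard to compare when the measured items vary greatly, and a third instrument removes that variation (Grubbs, 1948). For curves, this changes the rate of convergence.

**Corollary 2**

Fix $J\ge3$. Assume that the errors have mean zero, that one unidentified source has covariance at most $\sigma^2I/k$, and that the others have covariance at most $\sigma^2I$. With or without normality, the minimax risk over $\Theta(Q)$ has order

$$(nk)^{-2\beta/(2\beta+1)}+n^{-1}$$

as $n\to\infty$, uniformly in $k$.

For $\beta=2$, the rate of inverse-variance weighting is therefore attainable up to $k$ of order $n^{1/4}$, compared with $n^{1/24}$ for two sources.

### 4.3 Taking Advantage of Independence

If the errors are independent within each of two sources, the high frequencies reveal the better source. Trusting that evidence is risky when the spectra can cross. Let $\mathcal G$ be the class of Gaussian errors that satisfy the condition of Corollary 1 with $J=2$, $\eta=1$, $\sigma_1^2=\sigma^2$, and $\sigma_2^2=\sigma^2/k$. Let $\mathcal I\subset\mathcal G$ consist of independent errors with these two variances, in either order.

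**Theorem 4**

Let $k=n^\alpha$ for a fixed $\alpha>1/\{4\beta(\beta+1)\}$, and let risks be maximized over $\Theta(Q)$.

i) Some estimator has risk at most $(1+o(1))P(Q,s/(k+1))$ over $\mathcal I$ and risk $O\{W(Q\log n,s)\}$ over $\mathcal G$.

ii) Any estimator with risk $O\{P(Q,s/(k+1))\}$ over $\mathcal I$ has, for large $n$, risk at least a constant times $W(Q\log n,s)$ over $\mathcal G$.

In this range, full efficiency under independence multiplies the worst risk under dependence by a factor of exact order $(\log n)^{1/(2\beta+2)}$.

## 5. Conclusions

Independence between sources can replace a model for the errors within them, at a cost that has been determined here. For two Gaussian sources and a Sobolev ellipsoid, the cost vanishes asymptotically up to $k_n^*$. Above that threshold, the better source is worth half a derivative however precise it is. A third source, even one no better than the worse of the first two, lowers the floor to the parametric rate.

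These results concern integrated error and a fixed number of sources, and the minimax statements use a common design. Small-sample performance has not been examined by simulation.

## 6. Appendix

Three lemmas precede the proofs of the theorems. In Lemma 1 and the proofs of Theorems 1 and 2, we work in one block and $C$ depends only on $J$. Write $e_i=Y_i-m$ for $0\le i\le J$, and $e(c)=\sum c_ie_i$. Let $u$ and $u'$ be the second and third smallest of the $\|e_i\|^2$. With $0/0=0$, put

$$\omega_i=\max(\|e_i\|,\sqrt u),\qquad\rho=\max_{i\ne j}\frac{|\langle e_i,e_j\rangle|}{\omega_i\omega_j},\qquad\zeta=\langle e_a-e_b,e_z\rangle.$$

Let $\rho_0=1/\{2J(J+1)\}$, and let $X=\|\hat m-m\|^2-\min_c\|e(c)\|^2$ be the excess loss. Excess losses add over blocks.

**Lemma 1**

For any referee $z\notin\{a,b\}$,

i) $\|\hat m-Y_a\|\le2\Delta\le4\sqrt u$;

ii) if $u>0$ and $\rho\le\rho_0$, then $\omega_a^2,\omega_b^2\le8u$ and $X\le C\{\rho^2u+\min(u,\zeta^2/u)\}$.

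*Proof.* i) The two points nearest to $m$ are within $2\sqrt u$ of each other, so $\Delta\le2\sqrt u$. Comparing $\hat c$ with vertex $a$ gives

$$\|\hat m-(Y_a+Y_b)/2\|^2-\Delta^2/4\le\hat R(\hat c)\le\hat v_a\le\Delta^2,$$

and the claim follows.

ii) Suppose $\|e_a\|\ge\|e_b\|$, the other case being symmetric. Then $\omega_b\le\omega_a=\|e_a\|$, so $4u\ge\Delta^2\ge(1-2\rho)\omega_a^2\ge\omega_a^2/2$. This proves the first claim and gives $|\langle e_a,e_b\rangle|\le8\rho u$.

Put $v^\circ=\|e_a\|^2-\langle e_a,e_b\rangle$. Expanding (2.3) yields

$$\hat R(c)=\|e(c)\|^2+\langle e_a,e_b\rangle+\sum_ic_ig_i,$$

where $g_i=-\langle e_i,e_a+e_b\rangle$ for $i\ne a,b$, and

$$g_a=(\hat v_a-v^\circ)-2\langle e_a,e_b\rangle,\qquad g_b=-(\hat v_a-v^\circ)-2\langle e_a,e_b\rangle.$$

Both $v^\circ$ and $\Delta^2-v^\circ$ are at least $-8\rho u$, and $\hat v_a$ is the truncation of $v^\circ-\zeta$. Hence $|\hat v_a-v^\circ|\le8\rho u+\min(|\zeta|,4u)$. It follows that $|g_i|\le G\omega_i$ for every $i$, where

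$$G=24\rho\sqrt u+\min(|\zeta|/\sqrt u,\,4\sqrt u).$$

For $c$ in the simplex, put $\delta=c-\hat c$ and $T^2=\sum\delta_i^2\omega_i^2$. Let $i_0$ index the smallest error. Then $\omega_{i_0}^2=u$, and $\omega_i^2=\|e_i\|^2\ge u$ for $i\ne i_0$. Since $\sum\delta_i=0$, we have $\delta_{i_0}^2\le J\sum_{i\ne i_0}\delta_i^2$. Therefore $\sum\delta_i^2\|e_i\|^2\ge T^2/(J+1)$. The cross terms in $\|e(\delta)\|^2$ total at most $\rho JT^2$ in absolute value, so $\|e(\delta)\|^2\ge T^2/\{2(J+1)\}$.

The first-order condition at $\hat c$ gives $\hat R(c)-\hat R(\hat c)\ge\|e(\delta)\|^2$. Consequently

$$\|e(\hat c)\|^2-\|e(c)\|^2\le G\sqrt{J+1}\,T-\frac{T^2}{2(J+1)}\le\frac{(J+1)^2G^2}2.\quad||$$

**Lemma 2**

Let $e$ be centered Gaussian with $E\|e\|^2=v>0$ and covariance eigenvalues at most $v/r$. For $0<p<r$ and any fixed $f$, $E\|e-f\|^{-p}\le C_{p,r}v^{-p/2}$.

*Proof.* Let $\mu_j$ be the eigenvalues. By concavity of the logarithm,

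$$Ee^{-t\|e-f\|^2}\le\prod_j(1+2t\mu_j)^{-1/2}\le(1+2tv/r)^{-r/2}.$$

Integrate against $t^{p/2-1}dt/\Gamma(p/2)$. ||

**Lemma 3**

Take any collection of blocks obeying the recursion in (3.1), with $\eta\ge0$, on which $\sum\nu^{2\beta}\theta_\nu^2\le Q'$. Suppose that on each block some nonrandom convex combination of $Y_1,\ldots,Y_J$ is unbiased with total variance at most $d_\ell s'$. Then nonrandom weights in (2.1) achieve risk at most $(1+\eta)P(Q',s')$ on these blocks.

*Proof.* The cases $Q'=0$ and $s'=0$ are trivial. Otherwise multiply the given combination by $\{1-(\nu_\ell/N)^\beta\}_+$. Since $\nu_\ell\le\nu\le(1+\eta)\nu_\ell$ within a block, the risk is at most

$$Q'N^{-2\beta}+(1+\eta)s'N\int_0^1(1-y^\beta)^2dy.$$

Without the factor $1+\eta$, the minimum over $N>0$ is $P(Q',s')$. ||

<u>Proof of Theorem 1</u>

For $i\ge1$, let $\pi_i$ be the length of the projection of $e_i$ on the span of $\{e_j:j\ne i\}$. That span has dimension at most $J$ and is independent of $e_i$. Hence $\Pi=\max_i\pi_i$ satisfies $E\Pi^2\le J^2\lambda$.

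Every pair of indices contains some $i\ge1$, and $|\langle e_i,e_j\rangle|\le\Pi\|e_j\|$. Thus $\rho^2u\le\Pi^2$. For $i\in\{a,b\}$ with $i\ge1$, we also have $\|e_i\|\le\Pi+\Delta$. Lemma 1 i) then gives $\|\hat m-m\|\le\Pi+8\sqrt u$. If $u=0$ or $\rho>\rho_0$, it follows that $X\le C\Pi^2$.

Otherwise Lemma 1 ii) applies. If $z\ge1$, then $|\zeta|\le\Pi\Delta\le2\Pi\sqrt u$, and again $X\le C\Pi^2$. These arguments hold for either choice of referee, which proves ii).

If $z=0$, then $\min(u,\zeta^2/u)\le\min(u,|\zeta|)$ and $\zeta=-\langle e_a-e_b,m\rangle$. In all cases, therefore,

$$X\le C\Pi^2+C\min\Big\{u,\ \sum_{i=1}^J|\langle e_i,m\rangle|\Big\}.\tag{6.1}$$

Since $u\le\|e_i\|^2+\|e_j\|^2$ for any $i\ne j$, we have $Eu\le2v_{(2)}$. Also $E|\langle e_i,m\rangle|\le(\lambda v_0)^{1/2}$. Taking expectations proves i). ||

<u>Proof of Theorem 2</u>

i) Put $\kappa=\max_{i\ne j}\|e_i\|/\|e_i-e_j\|$. We first show that

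$$E\kappa^{5/2}\le C,\qquad E\rho^{20}\le Cr^{-10},\qquad Eu^{10}\le Cv_{(2)}^{10},\qquad E(u')^2\le Cv_{(3)}^2.\tag{6.2}$$

For the last two bounds, dominate $u$ and $u'$ by the sums of $\|e_i\|^2$ over the two and three smallest $v_i$, and use Gaussian moments.

Call $i\ge1$ active if $v_i>0$. In a pair with no active index one error vanishes, so the pair contributes at most one to $\kappa$ and nothing to $\rho$. If $i$ is active, both ratios for the pair $i,j$ are at most $1+\|e_i\|/\|e_i-e_j\|$. Apply Lemma 2 given $e_j$, with $p=11/4$ and $r$ replaced by 3. Hölder's inequality then gives the bound on $\kappa$.

Given $e_j\ne0$, the variable $\langle e_i,e_j\rangle/\|e_j\|$ is centered normal with variance at most $v_i/r$. If $r\ge41$, the bound on $\rho$ follows from the Cauchy-Schwarz inequality and Lemma 2, with $p=40$ and $r$ replaced by 41. If $r<41$, it follows from $\rho\le1$. This proves (6.2).

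Almost surely $\|e_a\|\le\kappa\Delta$, so Lemma 1 i) gives $X\le4(\kappa+2)^2u$. The event that $u=0$ or $\rho>\rho_0$ therefore contributes at most

$$CE\{(\kappa+2)^2\rho^2u\}\le Cv_{(2)}/r$$

to $EX$, by Hölder's inequality with exponents $5/4,10,10$.

On the complementary event, one of the three points nearest to $m$ is eligible as referee. Hence $\omega_z\le2\omega_a+\sqrt{u'}\le7\sqrt{u'}$ and $|\zeta|\le C\rho\sqrt{uu'}$. Lemma 1 ii) gives $X\le C\min(u,\rho^2u')$, and (6.2) completes the proof of i).

ii) We use independent priors and errors on the blocks, so that Bayes risks add. In a block of dimension $d$, put $\tau^2=t'/d$ and $t''=\min(t,\tau^2)/(15J)$. Give the coordinates of $m$ independent densities $\tau^{-1}\cos^2\{\pi x/(2\tau)\}$ on $[-\tau,\tau]$. This density has Fisher information $\pi^2/\tau^2$.

Let $S$ be a fair sign. If $S=1$, source 1 has independent $N(0,t''/d)$ coordinate errors and source 2 is exact. If $S=-1$, their roles are reversed. Any other sources have independent $N(0,\tau^2)$ coordinate errors. All the constraints in ii) hold.

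Put $Z=(Y_1+Y_2)/2$ and $D=(Y_1-Y_2)/2$. Then $D$ is independent of $(S,m)$, and

$$Z=SD+m,\qquad Z-Y_i=SD-e_i\quad(i\ge3).$$

Since $m=Z-SD$, the Bayes risk is $E\{\|D\|^2\operatorname{var}(S\mid\text{data})\}$. Let $f_\pm$ be the joint densities of the displayed variables given $D$ and $S=\pm1$. For a density $f$ with Fisher information matrix $I_f$, a shift by $h$ changes $\sqrt f$ by at most $(h^TI_fh)^{1/2}/2$ in $L_2$. This and the Cauchy-Schwarz inequality give

$$E\{\operatorname{var}(S\mid\text{data})\mid D\}=\int\frac{2f_+f_-}{f_++f_-}\ge\Big(\int\sqrt{f_+f_-}\Big)^2\ge1-\frac{J\pi^2\|D\|^2}{\tau^2}.$$

Now $E\|D\|^2=t''/4$ and $E\|D\|^4\le3(t''/4)^2$. The Bayes risk is therefore at least $(t''/4)(1-\pi^2/20)\ge t''/8$. ||

<u>Proof of Corollary 1</u>

Inverse-variance weights and Lemma 3 give $R^*\le(1+\eta)P(Q,\bar s)$. There are $O(\log n)$ blocks, and $\lambda_\ell\le s$. The minimum in Theorem 1 i) is at most $\min\{2\nu_\ell s,\sqrt{sQ}\,\nu_\ell^{-\beta}\}$. Since $\nu_{\ell+1}>(1+\eta)\nu_\ell$, the result follows by summing geometric series on each side of $(Q/s)^{1/(2\beta+2)}$. ||

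<u>Proof of Theorem 3</u>

i) We work with coefficients in the chosen basis. Put

$$s_1=s/k,\qquad p=s_1^{2\beta/(2\beta+1)},\qquad N_0=s^{-1/(2\beta+2)},\qquad w=N_0s=\sqrt s\,N_0^{-\beta}.$$

The right side of (4.3) has order $p+w$, and $s\log n+n^{-2\beta}=o(w)$. By passing to subsequences, it suffices to treat sequences with $p/w\to\gamma\in[0,\infty]$.

Suppose Pinsker's problem with variance $s'$ and radius at most $Q$ is restricted to $N<\nu\le n$. Its minimax risk falls by at most $Ns'+Qn^{-2\beta}$, because the lower coordinates can be estimated by their observations and the higher ones by zero. For white errors of known order, the inverse-variance average is sufficient and has coordinate variance $s/(k+1)$. These facts and Lemma 3 with $\eta=0$ give

$$(1+o(1))P\Big(Q,\frac s{k+1}\Big)-o(w)\le R_n^0(k)\le P\Big(Q,\frac s{k+1}\Big).\tag{6.3}$$

Also $R_n\ge R_n^0$. If $\gamma=\infty$, then (6.3) and Corollary 1 with arbitrarily small $\eta$ prove (4.3), because $2k\ge k+1$. From now on $\gamma<\infty$, which forces $k\to\infty$.

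*Lower bound.* In view of (6.3), only the second entry of (4.3) needs attention. Fix $0<q'<q<Q$ and $x>0$, and let

$$N=\big\lfloor\{2(\beta+1)x\sqrt{q'/s}\}^{1/(\beta+1)}\big\rfloor.$$

On $\nu\le N$, a fair sign $S$ selects one source to have white errors of variance $s$, and the other is exact. On $\nu>N$, both have white errors of variance $s_1$. Allot radius $q$ to the first group of coefficients and $Q-q$ to the second.

Once a prior is placed on the first group, the data in each group serve only as independent randomization for the other. Thus $R_n(k)$ is at least the Bayes risk for the first group plus the minimax risk for the second. The latter is at least $P(Q-q,s_1/2)-o(w)$.

For the first group take independent $\theta_\nu\sim N(0,\tau_\nu^2)$, where

$$\tau_\nu^2=q'\nu^{-\beta}\Big/\sum_{j\le N}j^\beta.$$

As in the proof of Theorem 2, $\theta=Z-SD$ with $D$ independent of $(S,\theta)$. Given $D$ and $S$, the vector $Z$ is normal with mean $SD$ and variances $\tau_\nu^2$. The Bayes risk is therefore

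$$E\Big[\|D\|^2\,\psi\Big(\big\{\textstyle\sum_{\nu\le N}D_\nu^2/\tau_\nu^2\big\}^{1/2}\Big)\Big].$$

The sum inside has mean tending to $x^2$ and variance $O(1/N)$. Also $4\|D\|^2/(Ns)\to1$ in mean. The Bayes risk is thus asymptotic to $Ns\psi(x)/4$.

Since $\sum_{\nu\le N}\nu^{2\beta}\theta_\nu^2\to q'$ in probability, conditioning this sum to be at most $q$ changes the prior by $o(1)$ in total variation. Under either prior, the Bayes rule has the form $Z-\hat SD$ with $|\hat S|\le1$, and its loss is at most $4\|D\|^2$. Conditioning therefore changes the Bayes risk by $o(w)$. Taking the supremum over $x$, $q'$, and $q$ proves the lower bound.

*Upper bound at low frequencies.* Fix $0<\eta\le1$ and $M>1$, and now let $N=\lfloor MN_0\rfloor$. For fixed $\eta$ and $M$, all remainders below are uniform over curves and covariances. In this step, vectors are restricted to $\nu\le N$.

Let $e^+$ and $e^-$ be the errors of the worse and better source, and let $\Sigma$ be the covariance of $e^+$. Put $S=1$ if source 1 is the worse and $S=-1$ otherwise. Then $SD=(e^+-e^-)/2$ and

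$$Z-\hat SD-\theta=(S-\hat S)D+e^-.$$

We have $E\|e^-\|^2=o(w)$, $\operatorname{tr}\Sigma=O(w)$, and $\operatorname{var}\|e^+\|^2\le2Ns^2=o(w^2)$. Hence every rule with $|\hat S|\le1$ has risk

$$\tfrac14\operatorname{tr}\Sigma\;E(1-S\hat S)^2+o(w).\tag{6.4}$$

Put $q=\|A\theta\|^2$, $q_\eta=q+\eta$, and $x=\operatorname{tr}(A\Sigma)/(2\sqrt{sq_\eta})$. The number $x$ is bounded, because $sN^{\beta+1}=O(\sqrt s)$. Further,

$$E\|Ae^\pm\|^2\le sN^{2\beta+1}=o(1),\qquad\operatorname{var}\langle Ae^+,e^+\rangle\le2s^2N^{2\beta+1}=o(s),$$

$$E\langle Ae^-,e^-\rangle=o(\sqrt s),\qquad\operatorname{var}\langle A\theta,e^-\rangle=o(s).$$

We may write $\langle A\theta,e^+\rangle=t\sqrt{sq_\eta}\,\xi$, with $0\le t\le1$ and $\xi$ standard normal. It follows that $\|AZ\|^2=q+o_p(1)$ and

$$\frac{2\langle AD,D\rangle}{\sqrt{sq_\eta}}=x+o_p(1),\qquad\frac{2S\langle AZ,D\rangle}{\sqrt{sq_\eta}}=x+t\xi+o_p(1).$$

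For the rule (4.4), therefore, $E(1-S\hat S)^2=EF(x^2+xt\xi)+o(1)$, where $F(y)=(1-\tanh y)^2$.

For $c,y\ge0$, the formula $F'=-2(1-\tanh)\operatorname{sech}^2$ shows that $F'(c+y)\ge F'(c-y)$. Thus $F(c+y)+F(c-y)$ is nondecreasing in $y$, and $EF(x^2+xt\xi)\le\psi(x)$.

The diagonal entries of $\Sigma$ lie in $[0,s]$, so

$$2x\sqrt{sq_\eta}=\operatorname{tr}(A\Sigma)\ge s\int_0^{\operatorname{tr}\Sigma/s}y^\beta dy.$$

Solve this for $\operatorname{tr}\Sigma$ and substitute in (6.4). By (4.1), the rule (4.4) has risk at most

$$W(q+\eta,s)+o(w).\tag{6.5}$$

*Upper bound at high frequencies.* On $\nu>N$ use $\hat m$, with the recursion (3.1) started at $N+1$. By Theorem 1 its risk exceeds that of any fixed weights by at most

$$C\sum_\ell\big(s+\sqrt{sQ}\,\nu_\ell^{-\beta}\big)\le C'M^{-\beta}w+o(w),\tag{6.6}$$

where $C'$ does not depend on $M$. By Lemma 3, fixed weights achieve $(1+\eta)P(Q,s/(k+1))$. If $\gamma=0$ this is $o(w)$, and (6.5) and (6.6) prove the upper bound on letting $n\to\infty$, then $M\to\infty$, then $\eta\to0$.

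*The case $0<\gamma<\infty$.* Put $N_1=s_1^{-1/(2\beta+1)}$, so that $p=N_1s_1=N_1^{-2\beta}$, $N=o(N_1)$, and $N_1=o(n)$. Call $\ell$ a test block if $N_1/M\le\nu_\ell\le MN_1$. There are boundedly many test blocks. In each, $d_\ell s_1$ has order $p$ and $v_{0\ell}=O(p)$.

Flag source $i$ if, in some test block,

$$\langle Y_{i\ell},\,Y_{i\ell}-Y_{3-i,\ell}\rangle>(1+\eta)d_\ell s_1.$$

If exactly one source is flagged, use the other alone on $\nu\le N$. Otherwise use (4.4). The statistic has mean $v_{i\ell}$ and variance at most $Cs(v_{0\ell}+v_{i\ell})$. Since $s=o(p)$, Chebyshev's inequality shows that the better source is flagged with probability $o(1)$.

Suppose first that the worse source has $v_{i\ell}>(1+2\eta)d_\ell s_1$ in some test block. It is then flagged with probability $1-o(1)$, and (6.4) is $o(w)$. The total risk is at most $(1+\eta)P(Q,s/(k+1))$ plus (6.6).

Suppose instead that there is no such block. A correct flag can only reduce $(1-S\hat S)^2$, so (6.5) still holds. In every test block, the simple average has total variance at most $(1+\eta)d_\ell s_1/2$. Apply Lemma 3 on the test blocks, use the better source below them, and use zero above them. On $\nu>N$ these fixed weights have risk at most

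$$(1+\eta)^2P(Q-q,s_1/2)+(2/M+QM^{-2\beta})p.$$

Add (6.5) and (6.6), and note that $W(q+\eta,s)\le W(q,s)+W(\eta,s)$. The two cases give the two entries of (4.3) on letting $n\to\infty$, then $M\to\infty$, then $\eta\to0$.

ii) Again pass to subsequences. If $k$ is bounded, then $w=o(p)$, and the ratio tends to one by i) and (6.3). If $k\to\infty$, the second entry of (4.3) divided by the first is asymptotic to

$$\max_{0\le y\le1}\Big\{2^{-2\beta/(2\beta+1)}(1-y)^{1/(2\beta+1)}+\chi^{-1}(k/k_n^*)^{2\beta/(2\beta+1)}y^{1/(2\beta+2)}\Big\}.$$

This is continuous and nondecreasing in $k/k_n^*$. By (4.2), it exceeds one exactly when $k/k_n^*>1$. If $\limsup k/k_n^*\le1$, then $w=O(p)$ and both bounds in (6.3) apply to give the limit one. Otherwise the upper bound in (6.3) shows that the ratio does not tend to one. ||

<u>Proof of Corollary 2</u>

Keep the notation above. Apply Theorem 1 ii) with one block for $\nu\le\min(n,\lceil N_1\rceil)$ and one for any remaining coefficients. Using the best source on the first block and zero on the second gives $R^*=O(p)$. The risk is therefore $O(p+s)$.

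White Gaussian errors and Pinsker's theorem give the lower bound $cp-Qn^{-2\beta}$ for some $c>0$. The construction in Theorem 2 ii), applied to the first coefficient with $t=t'=s\le Q$, gives the lower bound $s/(120J)$. Since $n^{-2\beta}=O(s)$, the two together give a constant times $p+s$. ||

<u>Proof of Theorem 4</u>

The argument follows the pattern of Lepski (1990) and Brown and Low (1996). Put $L_n=(\log n)^{1/(2\beta+2)}$, so that $W(Q\log n,s)$ has order $wL_n$. The condition on $\alpha$ gives $p/w=O(n^{-2\alpha'})$ for some $\alpha'>0$.

i) Guess that the better source is the one with less energy on $\nu>n/2$. Let $\check m$ be the estimator of Lemma 3 with $\eta=0$, using inverse-variance weights based on this guess. Let $\hat m$ use (3.1) with $\eta=1$. Report $\check m$ if $\|\check m-\hat m\|^2\le C_1wL_n$, and $\hat m$ otherwise. By Corollary 1, the risk over $\mathcal G$ is $O(wL_n)$.

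Now take errors in $\mathcal I$ and fix $b>0$. By normal and chi-squared tail bounds, the following hold outside an event of probability $O(n^{-b})$. The guess is correct. Both $\|\check m-m\|^2$ and $\min_c\|\hat m_c-m\|^2$ are $O(p+s\log n)$. In every block,

$$\Pi^2\le Cs\log n,\qquad u\le Cs(d_\ell+\log n),\qquad|\langle e_i,m_\ell\rangle|\le C(sv_{0\ell}\log n)^{1/2}.$$

Summing (6.1) as in Corollary 1 then gives $\|\hat m-m\|^2=O(wL_n)$. For large $C_1$, the estimator $\check m$ is therefore reported outside the exceptional event. The loss has bounded second moment, so that event contributes $O(n^{-b/2})$, which is $o(p)$ for large $b$. Lemma 3 completes the proof of i).

ii) Let $N$ be the largest right endpoint of a block not exceeding $c_0N_0L_n$, where $c_0>0$ will be chosen small. Take independent $\theta_\nu\sim N(0,\tau^2)$ for $\nu\le N$, with $\tau^2=Q/(2N^{2\beta+1})$, and set the other coefficients to zero.

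Let $\mathbb P_+$ be the joint law of the curve and data under independent errors, with source 1 the worse. Let $\mathbb P_-$ be the law with the two variances interchanged on $\nu\le N$. The latter errors belong to $\mathcal G$. For the marginal laws of the data, the bivariate normal formula gives the Kullback-Leibler divergence

$$\mathrm{KL}=\frac{N(s-s_1)^2}{2\{\tau^2(s+s_1)+ss_1\}}\le\frac{Ns}{2\tau^2}\le\frac{c_0^{2\beta+2}}Q\log n.$$

Restrict norms to $\nu\le N$. Under either law, outside an event of probability $O(e^{-cN})$, the curve lies in $\Theta(Q)$, $\|Y_1-Y_2\|^2\ge Ns/2$, and the source that is better on these coefficients has squared error at most $2Ns/k$. For large $n$, an estimate at least as close to the other source then has loss at least $Ns/16$.

Let $B$ be the event that the estimate is closer to $Y_1$ than to $Y_2$. The assumed risk bound and Markov's inequality give $\mathbb P_+(B)\le n^{-\alpha'}$ for large $n$. Since

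$$\mathrm{KL}\ge\mathbb P_-(B)\log\{1/\mathbb P_+(B)\}-\log2,$$

a small $c_0$ ensures $\mathbb P_-(B)\le1/2$. The maximum risk over $\mathcal G$ is thus at least $(1/2-o(1))Ns/16$, which has order $wL_n$. ||

## References

Blanchard, G., Fermanian, J.-B., and Marienwald, H. (2024), Estimation of Multiple Mean Vectors in High Dimension, arXiv:2403.15038.

Brown, L.D. and Low, M.G. (1996), A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation, *The Annals of Statistics 24*, 2524-2535.

Caron, E., Dedecker, J., and Michel, B. (2021), Gaussian Linear Model Selection in a Dependent Context, *Electronic Journal of Statistics 15*, 4823-4867.

Cavalier, L. and Tsybakov, A.B. (2001), Penalized Blockwise Stein's Method, Monotone Oracles and Sharp Adaptive Estimation, *Mathematical Methods of Statistics 10*, 247-282.

Chierichetti, F., Dasgupta, A., Kumar, R., and Lattanzi, S. (2014), Learning Entangled Single-Sample Gaussians, *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 511-522.

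Compton, S. and Valiant, G. (2024), Near-Optimal Mean Estimation with Unknown, Heteroskedastic Variances, *Proceedings of the ACM Symposium on Theory of Computing*; arXiv:2312.02417.

Efromovich, S.Y. and Pinsker, M.S. (1984), Learning Algorithm for Nonparametric Filtering, *Automation and Remote Control 45*, 1434-1440.

Gerard, P.D. and Schucany, W.R. (TR-275), *Nonparametric Regression from Independent Sources*, Technical Report SMU/DS/TR-275, Southern Methodist University.

Grubbs, F.E. (1948), On Estimating Precision of Measuring Instruments and Product Variability, *Journal of the American Statistical Association 43*, 243-264.

Harrach, B., Jahn, T., and Potthast, R. (2020), Beyond the Bakushinskii Veto: Regularising Linear Inverse Problems without Knowing the Noise Distribution, *Numerische Mathematik 145*, 581-603.

Hart, J.D. and Wehrly, T.E. (1986), Kernel Regression Estimation Using Repeated Measurements Data, *Journal of the American Statistical Association 81*, 1080-1088.

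Hart, J.D. and Wehrly, T.E. (1993), Consistency of Cross-Validation When the Data Are Curves, *Stochastic Processes and their Applications 45*, 351-361.

Krivobokova, T., Serra, P., Rosales, F., and Klockmann, K. (2022), Adaptive Non-parametric Estimation of Mean and Autocovariance in Regression with Dependent Errors, arXiv:1812.06948.

Lepski, O.V. (1990), On a Problem of Adaptive Estimation in Gaussian White Noise, *Theory of Probability and its Applications 35*, 454-466.

Morgan, W.A. (1939), A Test for the Significance of the Difference Between the Two Variances in a Sample from a Normal Bivariate Population, *Biometrika 31*, 13-19.

Opsomer, J., Wang, Y., and Yang, Y. (2001), Nonparametric Regression with Correlated Errors, *Statistical Science 16*, 134-153.

Pinsker, M.S. (1980), Optimal Filtering of Square-Integrable Signals in Gaussian Noise, *Problems of Information Transmission 16*, 120-133.

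Pitman, E.J.G. (1939), A Note on Normal Correlation, *Biometrika 31*, 9-12.

Rice, J.A. and Silverman, B.W. (1991), Estimating the Mean and Covariance Structure Nonparametrically When the Data Are Curves, *Journal of the Royal Statistical Society B 53*, 233-243.

Xu, C., Xu, H., Kumar, S., and Wang, D. (2026), Optimal Neural Estimation for High-Dimensional Nonparametric Regression under Multisource Covariate Shift, arXiv:2610.40331.
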